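\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\nrm}[1]{\|#1\|_{L_2(\mu)}}

\title{Prefix Tuning Meets Linear Regions:\\ A Sharp Threshold for Prompt Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prefix tuning adds experts to the mixture of experts inside a frozen attention head, and the non-linear residual gate NoRGa changes how those experts are scored. We determine how many prompts a task requires, for one attention layer, ReLU-network tasks and log-concave inputs. Under the standard linear gate, every one-hidden-layer network with $R$ linear regions has a critical prompt length between $R-1$ and $2R$. Below the number of regions that carry most of the input mass, the best error with $L$ prompts, arbitrary keys and values of size $B$ is $\min\{L,\log B\}^{-3/2}$, up to logarithmic terms and factors polynomial in the size and conditioning of the problem. At length $2R$ the error drops to $\mathcal O(B^{-2})$. For ReLU networks of any depth, the threshold is set by the number of experts that hard top-1 routing needs, so soft gating saves no experts. NoRGa escapes this law. Four prompts per neuron suffice when its scale $\tau$ is polynomially large, and a bounded scale does not suffice. For estimators of polynomial size, this gives a polynomial versus exponential gap in the data needed for prediction.
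\end{abstract}

\section{Introduction}

Prompt-based continual learning freezes a pre-trained Transformer and stores a short prompt for each new task \cite{l2p,hide}. The approach is useful only if a short prompt can express the task. Le et al.\ \cite{norga} observed that prefix tuning \cite{prefix} adds constant experts with linear scores to a mixture of experts (MoE) already present in each attention head. They proposed NoRGa, which replaces each prefix score $y$ by $y+\alpha\sigma(\tau y)$, and argued that it reduces the data requirement from exponential to polynomial.

Their argument concerns parameter recovery, with each gate fitted to data generated by that same gate. It also leaves out the experts that prefix tuning actually uses. A constant expert has zero second derivative in its parameter, so it fails their algebraic independence condition. The obstruction that they exhibit for the linear gate, splitting one value into two under a shared key, is present under NoRGa too. Two basic questions therefore remain. How long must a prompt be to solve a given task? Does the gate change the answer?

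We study tasks given by ReLU networks, the functions computed by adapters \cite{adapter}. A prefix looks like an adapter with a softmax activation \cite{he}, which suggests that a few prompts should replace each neuron. We show that the linear gate needs a prompt for each \emph{linear region} instead.

\textbf{Our contributions} are threefold. (1) For every one-hidden-layer network, we locate the critical prompt length within a factor of about two and find the sharp error exponent below it, with no restriction on keys, biases or values (Theorem~\ref{thm:main}). (2) For networks of any depth, we show that softmax gating needs exactly as many affine experts as hard routing does (Theorem~\ref{thm:deep}). (3) We show that NoRGa needs only $4m+1$ prompts for $m$ neurons, identify a large $\tau$ as the reason, and deduce a gap in sample size on a common task (Section~\ref{sec:norga}).

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\bar x=(x,1)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_0$ is a fixed, sufficiently large absolute constant. In Theorem~\ref{thm:norga} and Corollary~\ref{cor:data}, constants may also depend on $\sigma$ and $\alpha$.

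\section{Background and Related Works}

We first describe the prefix MoE model and then discuss what is known about its expressive power.

\textbf{Prefix MoE.} We use the regression model of \cite{norga}. Let $x\in\RR^d$ be the concatenated input tokens. One output coordinate of a \emph{head} with $N\ge0$ pre-trained experts and $L\ge1$ prefix experts, or \emph{prompts}, is
\begin{align}\label{eq:head}
f(x)=\frac{\sum_{j=1}^N \exp(\bar x^\top A_j\bar x)\,w_j^\top\bar x+\sum_{j=1}^L \exp(\psi(k_j^\top\bar x)+b_j)\,v_j}
{\sum_{j=1}^N \exp(\bar x^\top A_j\bar x)+\sum_{j=1}^L \exp(\psi(k_j^\top\bar x)+b_j)}.
\end{align}
The \emph{linear gate} is $\psi(y)=y$, and \emph{NoRGa} is $\psi(y)=y+\alpha\sigma(\tau y)$. The keys $k_j$, biases $b_j$ and values $v_j$ are learnable. The frozen parameters are arbitrary, and $K\ge2$ denotes a bound on $N$, $\|A_j\|$ and $\|w_j\|$. In a Transformer the keys are confined to the subspace that the query reads, which can only strengthen our lower bounds. Taking $N=0$, the linear gate, and \emph{affine experts} $v_j^\top\bar x$ in place of $v_j$ gives the classical softmax MoE \cite{jacobs}.

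\textbf{Expressivity of prompts.} Prefixes cannot change the relative attention among input tokens \cite{petrov1}, but long prompts make suitably chosen Transformers universal \cite{wang,petrov2}. Gupta et al.\ \cite{gupta} compare prefix tuning with LoRA through the output subspaces that each can reach. Huben and Morris \cite{huben} simulate a feed-forward neuron with a whole attention head. The parameter-estimation analysis of \cite{norga} is continued in \cite{revisit}.

\textbf{Lower bounds for MoE.} Boix-Adsera and Rigollet \cite{granular} and Boix-Adsera \cite{secret} prove exponential lower bounds for hard routing with equal weights, where the model is a fixed small network on each routing cell. Closest to our work, Usami et al.\ \cite{usami} show that merging $d$ particular softmax heads \emph{exactly} into one requires exponentially many keys. They show that the cones on which one key dominates must lie inside orthants. We also use the cells on which one score dominates. Our bounds, however, hold at finite accuracy, where all experts may mix and large values may cancel. We know of no earlier result that determines the required length for every ReLU target.

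\section{Connection between Prompt Length and Linear Regions}\label{sec:regions}

Throughout, the input distribution $\mu$ is log-concave with mean zero and identity covariance. Examples are the standard Gaussian and the uniform law on $[-\sqrt3,\sqrt3]^d$. For a task $g$ and $B\in[3,\infty]$, define
\[
\Err_g(L,B):=\inf\big\{\nrm{f-g}:\ f\text{ is a linear-gated head with at most $L$ prompts and }|v_j|\le B\big\}.
\]
Keys and biases are unrestricted, so every softmax temperature is allowed.

\subsection{One Prompt per Linear Region}

\begin{definition}[Regular network and region count]
A network
\begin{align}\label{eq:net}
g(x)=\sum_{i=1}^m c_i\,\relu(a_i(x)),\qquad a_i(x)=u_i^\top x+\theta_i,\quad\|u_i\|=1,
\end{align}
is \emph{$\kappa$-regular}, where $\kappa\ge2$, if $1/\kappa\le|c_i|\le\kappa$, $|\theta_i|\le\kappa$, and $\|(u_i,\theta_i)\pm(u_j,\theta_j)\|\ge1/\kappa$ for all $i\ne j$ and both signs. Its \emph{linear regions} are the sets on which $(a_1,\dots,a_m)$ has a fixed pattern of nonzero signs. For $\delta\in[0,1)$, let $R_\delta(g)$ be the least number of regions whose union has mass at least $1-\delta$.
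\end{definition}

Every network with distinct hyperplanes and nonzero output weights is $\kappa$-regular for some $\kappa$. The weights $c_i$ may have either sign, and $m$ may exceed $d$.

\begin{theorem}[Prompt length threshold]\label{thm:main}
Let $g$ be $\kappa$-regular of width $m$, and let $\delta\in(0,1)$. Put $\Lambda=C_0dm\kappa K/\delta$ and $s=\min\{L,\log B\}$.
\begin{enumerate}
\item[(a)] If $L+1<R_\delta(g)$, then $\Err_g(L,B)\ge\Lambda^{-C}s^{-3/2}$.
\item[(b)] For all $L$ and $B$, we have $\Err_g(L,B)\le C(m\kappa)^4\log^{3/2}(2s)\,s^{-3/2}$.
\item[(c)] If $L\ge2R_\delta(g)$, then $\Err_g(L,B)\le Cm\kappa^2\delta^{1/4}+C(m\kappa^2)^3B^{-2}$. This also holds for $\delta=0$.
\item[(d)] Let $f$ be a sum of $H$ linear-gated heads, each with at most $L$ prompts and values bounded by $B$. If $(L+1)^H<R_\delta(g)$, then $\nrm{f-g}\ge(H\Lambda)^{-C}(\log B)^{-3/2}$.
\end{enumerate}
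Parts (a) and (d) remain true for affine experts with $\|v_j\|\le B$. When $N=0$, one may replace $L+1$ by $L$.
\end{theorem}

Parts (a) and (d) are proved in Appendix~\ref{app:lower}, and parts (b) and (c) in Appendix~\ref{app:upper}. We note three consequences. (i) Since $R_\delta=R_0$ for small $\delta$, arbitrary accuracy is impossible with $R_0-2$ prompts and possible with $2R_0$. (ii) Below the threshold, the exponent $3/2$ is sharp both in the length $L$ and in $\log B$, and a surplus of one cannot make up for a shortage of the other. (iii) All the pre-trained experts together lower the threshold in (a) by just one prompt.

\textbf{Example.} Let $g_d(x)=\sum_{i=1}^d\relu(x_i)$, with Gaussian inputs or uniform inputs on the cube. Then $\kappa=2$ and $R_\delta=\lceil(1-\delta)2^d\rceil$. Take $B=2^d$ and $K$ polynomial in $d$. The error stays above $1/\mathrm{poly}(d)$ for every $L<(1-1/d)2^d-1$, and it is at most $Cd^34^{-d}$ at $L=2^{d+1}$. With $H$ heads the threshold is of order $2^{d/H}$: part (d) gives the lower bound, and dividing the coordinates among the heads gives the upper bound.

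\textbf{Idea of the proof.} Partition the input space according to which score is largest. The cells are convex, and there are at most $L+1$ of them. Along a segment inside a cell, an expert whose score changes quickly relative to the winner must lie far below the winner. This makes the head holomorphic on a disc whose radius does not depend on the keys. If there are fewer cells than regions, a random segment inside a cell often crosses a kink of $g$, which a holomorphic function cannot follow. Log-concavity turns the error on these segments into an error under $\mu$, however thin the cells are.

\subsection{Networks of Arbitrary Depth}

A ReLU network of any depth is a continuous function with finitely many affine pieces. A \emph{top-1 MoE} with $M$ experts has affine scores $S_1,\dots,S_M$ and affine experts $g_1,\dots,g_M$. It outputs $g_a(x)$ for the first index $a$ that maximizes $S_a(x)$.

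\begin{definition}[Routing number]
Let $R^*(g)$ be the least $M$ such that, for every $\delta>0$, some top-1 MoE with at most $M$ experts equals $g$ on a set of mass at least $1-\delta$.
\end{definition}

This number is finite (Appendix~\ref{app:table}). It is at least the number of distinct affine pieces of positive mass, with equality when $g$ is convex.

\begin{theorem}[Soft gating saves no experts]\label{thm:deep}
Let $g$ be a ReLU network of any depth. Then $\Err_g(L,\infty)>0$ if $L\le R^*(g)-2$, and $\Err_g(L,\infty)=0$ if $L\ge2R^*(g)$. Moreover, $g$ lies in the $L_2(\mu)$-closure of the classical softmax MoE models with $L$ affine experts if and only if $L\ge R^*(g)$.
\end{theorem}

The proof is in Appendices~\ref{app:deep} and~\ref{app:table}. No parameter is assumed to be bounded. Unlike Theorem~\ref{thm:main}, this result gives no polynomial control on the size of the error.

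\section{Non-linear Residual Gate Meets Linear Regions}\label{sec:norga}

We now show that NoRGa avoids the threshold, and then draw the consequence for sample size.

\subsection{Four Prompts per Neuron}

\begin{theorem}\label{thm:norga}
Fix $\sigma\in\{\tanh,\mathrm{sigmoid}\}$ and $\alpha\ne0$, or $\sigma=\mathrm{GELU}$ and $\alpha<0$. Let $g$ be $\kappa$-regular of width $m$, and let $\epsilon\in(0,1)$. There is a NoRGa head $f$ with $4m+1$ prompts such that $\nrm{f-g}\le\epsilon$. Its keys, biases, values and scale $\tau$ are bounded by $(C_0dm\kappa K/\epsilon)^{20}$.
\end{theorem}

The proof is in Appendix~\ref{app:norga}. It uses both terms of the gate. With a small key and a large $\tau$, the non-linear term detects the sign of a neuron's input, while the residual term supplies its magnitude. The next result shows that a large scale is needed.

\begin{theorem}\label{thm:tau}
Let $g,\delta,\Lambda$ be as in Theorem~\ref{thm:main}, and let $\sigma\in\{\tanh,\mathrm{sigmoid}\}$. Let $f$ be a NoRGa head with $L$ prompts, $\|k_j\|\le\Theta$ and $|v_j|\le B$, where $\Theta\ge1$ and $B\ge3$. If $5\Theta\Lambda(L+1)<R_\delta(g)$, then
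\[
\nrm{f-g}\ge\big[\Lambda(1+|\alpha|)(1+|\tau|)\log B\big]^{-C}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tau}. Consider the task $g_d$ with fixed $\alpha$, and with length, keys and values polynomial in $d$. For large $d$, reaching error $\epsilon$ then requires $1+|\tau|\ge\epsilon^{-c}/\mathrm{poly}(d,K)$.

\subsection{Polynomial versus Exponential Data}

Suppose that we observe $n\ge3$ independent pairs $(X_i,Y_i)$ with $Y_i=g_d(X_i)+\varepsilon_i$. Here $X_i$ is uniform on $[-\sqrt3,\sqrt3]^d$ and $\varepsilon_i$ is independent standard Gaussian noise. Call an estimator \emph{moderate} if it returns a head $\widehat f$ with at most $n$ prompts and values bounded by $n$.

\begin{corollary}\label{cor:data}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For NoRGa as in Theorem~\ref{thm:norga}, a moderate least squares estimator satisfies $\EE\nrm{\widehat f-g_d}^2\le\epsilon^2$ whenever $n\ge(dK/\epsilon)^C$.
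\item[(b)] For the linear gate and $n\le2^{d-1}-2$, every moderate estimator satisfies $\nrm{\widehat f-g_d}\ge(dK)^{-C}(\log n)^{-3/2}$ on every sample.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:data}. Under the linear gate, error $\epsilon$ therefore requires
\[
n\ge\min\big\{2^{d-1}-1,\ \exp\big((dK)^{-C}\epsilon^{-2/3}\big)\big\}.
\]
This is the kind of gap that \cite{norga} anticipated, now for prediction on a common task with the actual prefix experts. Some restriction on the estimator is unavoidable, since an unrestricted learner could identify the network first and then write out its exponentially long table of regions.

\section{Conclusion}

In one attention layer, linear-gated prefix tuning needs about one prompt per linear region of a ReLU task, whereas NoRGa with a large scale needs four per neuron. Our results concern log-concave inputs and do not cover prompts stacked across several layers. The polynomial factors are large and have not been optimized, and we do not analyze gradient training. The ablation in \cite{norga} finds gains already at $\alpha=\tau=1$, so the mechanism found here should not be read as an explanation of those experiments. It does suggest testing small keys together with a large $\tau$.

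\begin{thebibliography}{99}
\bibitem{bobkov} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24, 1996.
\bibitem{secret} E.~Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452.
\bibitem{granular} E.~Boix-Adsera and P.~Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839.
\bibitem{be} P.~Borwein and T.~Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.}, 476, 1996.
\bibitem{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{gupta} S.~Gupta et al. ReasonCACHE: Teaching LLMs to reason without weight updates. arXiv:2602.02366.
\bibitem{he} J.~He, C.~Zhou, X.~Ma, T.~Berg-Kirkpatrick, and G.~Neubig. Towards a unified view of parameter-efficient transfer learning. \emph{ICLR}, 2022.
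\bibitem{adapter} N.~Houlsby et al. Parameter-efficient transfer learning for NLP. \emph{ICML}, 2019.
\bibitem{huben} R.~Huben and V.~Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593.
\bibitem{jacobs} R.~Jacobs, M.~Jordan, S.~Nowlan, and G.~Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.
\bibitem{norga} M.~Le, A.~Nguyen, H.~Nguyen, T.~Nguyen, T.~Pham, L.~Van Ngo, and N.~Ho. Mixture of experts meets prompt-based continual learning. arXiv:2405.14124.
\bibitem{revisit} M.~Le, C.~Nguyen, H.~Nguyen, Q.~Tran, T.~Le, and N.~Ho. Revisiting prefix-tuning: Statistical benefits of reparameterization among prompts. \emph{ICLR}, 2025.
\bibitem{prefix} X.~L. Li and P.~Liang. Prefix-tuning: Optimizing continuous prompts for generation. \emph{ACL}, 2021.
\bibitem{petrov1} A.~Petrov, P.~Torr, and A.~Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. \emph{ICLR}, 2024.
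\bibitem{petrov2} A.~Petrov, P.~Torr, and A.~Bibi. Prompting a pretrained transformer can be a universal approximator. \emph{ICML}, 2024.
\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem{tref} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{usami} H.~Usami, K.~Hara, A.~Tsuboi, and N.~Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943.
\bibitem{hide} L.~Wang et al. Hierarchical decomposition of prompt-based continual learning: Rethinking obscured sub-optimality. \emph{NeurIPS}, 2023.
\bibitem{wang} Y.~Wang, J.~Chauhan, W.~Wang, and C.-J. Hsieh. Universality and limitations of prompt tuning. \emph{NeurIPS}, 2023.
\bibitem{l2p} Z.~Wang et al. Learning to prompt for continual learning. \emph{CVPR}, 2022.
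\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\Large Supplement to ``Prefix Tuning Meets Linear Regions''}
\end{center}

Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:upper} gives the constructions. We use three standard facts. See \cite{bgvv} for the first two and \cite{bobkov} for the third.
\begin{enumerate}
\item[(F1)] Marginals of a log-concave measure, and its restrictions to convex sets, are log-concave.
\item[(F2)] A log-concave density on $\RR$ or $\RR^2$ with mean zero and identity covariance is at most $Ce^{-c\|y\|}$. Also, $\mu(\|x\|>t)\le Ce^{-ct/\sqrt d}$.
\item[(F3)] If $p$ is a log-concave density on $\RR$ with distribution function $\Phi$, then $p\circ\Phi^{-1}$ is concave. Hence $p\ge\|p\|_\infty\min\{\Phi,1-\Phi\}$.
\end{enumerate}

\section{Proof of the Lower Bounds}\label{app:lower}

For $z,z'\in\RR^d$, write $z_t=(1-t)z+tz'$. We call this segment \emph{$\ell$-good at $T$} if $\|z\|,\|z'\|\le1/\ell$, if $T\in[\ell,1-\ell]$, and if
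\[
g(z_t)=(\text{an affine function of }t)+\chi|t-T|\quad\text{for }|t-T|\le\ell,\qquad\text{with }|\chi|\ge\ell .
\]
Appendix~\ref{app:segments} shows that a convex partition with few cells contains many good segments. Appendix~\ref{app:holo} shows that a head makes an error on each of them.

\subsection{Random Segments in a Convex Partition}\label{app:segments}

Fix a finite partition of $\RR^d$ into convex cells. Pick a cell $V$ with probability $\mu(V)$, and draw $Z,Z'$ independently from $\mu(\cdot\mid V)$. Both points have law $\mu$. For every finite labelling $\pi$ of $\RR^d$,
\begin{align}\label{eq:collision}
\PP\big(\pi(Z)=\pi(Z')\big)=\sum_V\mu(V)\sum_a\mu(\pi=a\mid V)^2\le\sum_V\max_a\mu(V\cap\{\pi=a\}).
\end{align}

\begin{lemma}\label{lem:density}
For $t\in(0,1)$, the law of $Z_t$ is at most $\big[t^{t}(1-t)^{1-t}\big]^{-d}\mu$. This factor is at most $\min\{2^d,(e/t)^{dt}\}$.
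\end{lemma}
\begin{proof}
Let $p$ be the density of $\mu(\cdot\mid V)$, which is log-concave. Given $V$, the density of $Z_t$ at $y$ is $\int p(z)p(z')\,dw$, where $z=y-tw$ and $z'=y+(1-t)w$. Since $p(z)^{1-t}p(z')^t\le p(y)$, H\"older's inequality bounds this density by
\[
p(y)\int p(z)^tp(z')^{1-t}\,dw\le p(y)\,(t^{-d})^t\,\big((1-t)^{-d}\big)^{1-t}.
\]
Averaging over $V$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:slab}
If $a_i$ and $a_j$ belong to different neurons of a $\kappa$-regular network, then $\mu(|a_i|\le r,\,|a_j|\le r)\le C\kappa^2r^2$ for all $r>0$.
\end{lemma}
\begin{proof}
We may assume that $r\le1/(8\kappa)$. After a sign change, the angle $\vartheta$ between $u_i$ and $u_j$ is at most $\pi/2$. Write $a_j=a_i\cos\vartheta+y\sin\vartheta+\beta$, where $y$ is a unit coordinate orthogonal to $u_i$ (absent if $\vartheta=0$) and $\beta=\theta_j-\theta_i\cos\vartheta$. The event implies $|a_i|\le r$ and $|y\sin\vartheta+\beta|\le2r$. Regularity gives
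\[
1/\kappa\le\|u_i-u_j\|+|\theta_i-\theta_j|\le|\beta|+2\kappa\sin\vartheta .
\]
If $\sin\vartheta\ge1/(4\kappa^2)$, the claim follows from the density bound in (F2). Otherwise $|\beta|\ge1/(2\kappa)\ge4r$, and the event forces $|y|\sin\vartheta\ge|\beta|/2$. This is impossible when $\vartheta=0$. When $\vartheta>0$, (F2) bounds the probability by $C(r^2/\sin\vartheta)e^{-c|\beta|/\sin\vartheta}\le Cr^2/|\beta|\le C\kappa r^2$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $g$ be $\kappa$-regular, $\Lambda\ge C_0dm\kappa/\delta$ and $\ell=\Lambda^{-12}$. If the partition has fewer than $R_\delta(g)$ cells, then with probability at least $\ell$ the segment from $Z$ to $Z'$ is $\ell$-good at some $T\le2\Lambda^{-2}$.
\end{lemma}
\begin{proof}
\textbf{Step 1 - Some hyperplane is crossed often.} Label each point by its region. The right side of \eqref{eq:collision} is at most the mass of a union of fewer than $R_\delta(g)$ regions, so it is below $1-\delta$. Hence some $i$ satisfies $\PP(a_i(Z)a_i(Z')<0)\ge\delta/m\ge1/\Lambda$. On this event, let $T$ be the time at which $a_i(Z_T)=0$.

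\textbf{Step 2 - The crossing is often early.} Put $t_*=\Lambda^{-2}$. Given the cell, $U=a_i(Z)$ and $U'=a_i(Z')$ are independent with a common log-concave density $p$. Rescaling both does not change $T$, so we may assume $\|p\|_\infty=1$. Let $q$ be the smaller of the conditional probabilities of $U>0$ and $U<0$. On $[-q/2,q/2]$ we have $\min\{\Phi,1-\Phi\}\ge q/2$, so $p\ge q/2$ there by (F3). Thus the event
\[
-q/2\le U'<0,\qquad t_*|U'|\le U\le2t_*|U'|
\]
has conditional probability at least $(q/2)^2\int_0^{q/2}t_*y\,dy=t_*q^4/32$. It implies $T\in[t_*/2,2t_*]$. The conditional crossing probability is at most $2q$, so $\EE q\ge1/(2\Lambda)$. By Jensen's inequality,
\[
\PP\big(T\in[t_*/2,2t_*]\big)\ge t_*\Lambda^{-4}/512\ge\Lambda^{-7}.
\]

\textbf{Step 3 - The kink is usually large and isolated.} We remove three parts of this event, each of probability at most $\Lambda^{-8}$.
\begin{itemize}
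\item An endpoint has norm greater than $\Lambda$. By (F2), this has probability at most $Ce^{-c\sqrt\Lambda}$.
\item The slope $|u_i^\top(Z'-Z)|$ is below $\Lambda^{-9}$. Then $|a_i(Z)|\le\Lambda^{-9}$, which has probability at most $C\Lambda^{-9}$.
\item Both norms are at most $\Lambda$, and some other $a_j(Z_t)$ vanishes within $\ell$ of $T$. Then $|a_i(Z_t)|,|a_j(Z_t)|\le4\Lambda\ell$ at some $t\in\ell\mathbb Z\cap(0,3t_*]$. At these times the factor in Lemma~\ref{lem:density} is at most $2$. Lemma~\ref{lem:slab} and a union bound give probability at most $Cm\ell^{-1}\kappa^2(\Lambda\ell)^2\le\Lambda^4\ell$.
\end{itemize}
What remains has probability at least $\Lambda^{-7}-3\Lambda^{-8}\ge\ell$. On it, only neuron $i$ switches within $\ell$ of $T$, and $|\chi|=|c_i|\,|u_i^\top(Z'-Z)|/2\ge\Lambda^{-10}$.
\end{proof}

\subsection{A Head Cannot Follow a Kink inside a Cell}\label{app:holo}

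The first lemma follows from the classical $L_2$ rate of polynomial approximation of $|y|$.

\begin{lemma}\label{lem:kink}
Let a segment be $\ell$-good at $T$, and let $0<r\le\ell\le1/2$. If $F$ is holomorphic and bounded by $M\ge1$ on the disc $|\zeta-T|\le2r$, then
\[
\int_{T-r}^{T+r}|F(t)-g(z_t)|^2\,dt\ge\frac{c\,\ell^2r^3}{\log^3(M/(\ell r))}.
\]
\end{lemma}
\begin{proof}
For $k\ge1$, the Legendre polynomials satisfy
\[
\Big|\int_0^1yP_{2k}(y)\,dy\Big|=\frac{\binom{2k}{k}4^{-k}}{(2k-1)(2k+2)}\ge ck^{-5/2}.
\]
By Parseval's identity, the squared $L_2[-1,1]$ distance from $|y|$ to polynomials of degree $n\ge1$ is at least $c\sum_{2k>n}k^{-4}\ge cn^{-3}$. So on $[T-r,T+r]$, the root mean square distance from $g(z_t)$ to such polynomials is at least $c\ell rn^{-3/2}$. On the same interval, $F$ is within $M2^{-n}$ of its Taylor polynomial of degree $n$. For $n=\lceil C\log(M/(\ell r))\rceil$, the second quantity is at most half of the first.
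\end{proof}

The next lemma lets us handle unbounded values. It is related to the Bernstein inequality of \cite{be}, which bounds the first derivative of an exponential sum independently of its exponents.

\begin{lemma}\label{lem:expsum}
Let $P(t)=\sum_{j=1}^L(p_j+q_jt)e^{\lambda_jt}$ with arbitrary real $\lambda_j$. Then $|P(\zeta)|\le C^L\|P\|_{L_2[-1,1]}$ for all complex $\zeta$ with $|\zeta|\le c$.
\end{lemma}
\begin{proof}
List each exponent twice, as $\lambda_1,\dots,\lambda_n$ with $n=2L$. Fix $k\ge0$ and put $h=1/(n+k)$. Define
\[
M_ju(t)=\frac{\gamma_j}{h}\int_0^hu(t\pm y)\,dy,
\]
with the plus sign if $\lambda_j\ge0$ and the minus sign otherwise. Choose $\gamma_j$ so that $M_j$ fixes $e^{\lambda_jt}$. The choice of sign gives $0<\gamma_j\le1$. These operators commute, and $(1-M_j)^2$ annihilates both $e^{\lambda_jt}$ and $te^{\lambda_jt}$. Hence $\prod_{j=1}^n(1-M_j)P=0$.

Let $\Sigma$ be the sum of all monomials in $M_1,\dots,M_n$ of degree at most $k$, and put $W=1-\Sigma\prod_j(1-M_j)$. Then $P=WP$. Since $\Sigma$ is the truncation of the formal series $\prod_j(1-M_j)^{-1}$, every monomial of $W$ has degree between $k+1$ and $n+k$. The absolute values of its coefficients sum to at most $2^n\binom{n+k}{k}\le4^{n+k}$.

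Apply one such monomial to $P$ and differentiate $k$ times at $0$. Only values of $P$ on $[-1,1]$ enter. One factor maps $L_2$ to $L_\infty$ with norm at most $h^{-1/2}$. Each of $k$ further factors absorbs one derivative and becomes a difference quotient, of norm at most $2/h$ on $L_\infty$. The remaining factors have norm at most $1$. Using $(n+k)^k\le k!\,e^{n+k}$, we get
\[
|P^{(k)}(0)|\le4^{n+k}2^k(n+k)^{k+1/2}\|P\|_{L_2[-1,1]}\le k!\,C^{n+k}\|P\|_{L_2[-1,1]}.
\]
Summing the Taylor series proves the lemma.
\end{proof}

\textbf{The cells of a head.} Consider the affine scores $k_j^\top\bar x+b_j$. If $N\ge1$, add the constant score $0$ to represent all the pre-trained experts. Assign each $x$ to the first largest score, which we call the \emph{winner}. This gives at most $L+1$ convex cells, or at most $L$ if $N=0$. For a sum of $H$ heads, we intersect their cells.

\begin{lemma}\label{lem:error}
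Let $f$ be a sum of $H$ linear-gated heads, each with at most $L$ constant or affine prefix experts bounded by $B$. Suppose that $1/\ell\ge C_0KH\log(2L)$ and $|g(x)|\le(1+\|x\|)/\ell$. If a segment lies in one cell and is $\ell$-good at $T$, then
\[
\int_{T-\ell}^{T+\ell}(f-g)^2(z_t)\,dt\ge\ell^C(\log B)^{-3}.
\]
If $H=1$, the integral is also at least $\ell^CL^{-3}$, whatever the values are.
\end{lemma}
\begin{proof}
\textbf{Step 1 - The denominator has no nearby zeros.} Take one head, and divide its numerator and denominator by the exponential of the winning score. Along the segment, its weights become
\[
\omega_j(t)=\exp\big(Q_j(t)-\Delta_j(t)\big).
\]
For a prefix expert, $Q_j=0$ and $\Delta_j$ is the winning score minus that expert's score. For a pre-trained expert, $Q_j(t)=\bar z_t^\top A_j\bar z_t$ and $\Delta_j$ is the winning score. Every $\Delta_j$ is affine and nonnegative on $[0,1]$, and at least one vanishes identically. Nonnegativity at both endpoints gives the key bound
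\begin{align}\label{eq:slope}
|\Delta_j'|\le\Delta_j(T)/\ell .
\end{align}
For complex $|\zeta|\le2$ we have $\|\bar z_\zeta\|\le6/\ell$, and so $|Q_j(\zeta)|,|Q_j'(\zeta)|\le\ell^{-3}$.

Let $D=\sum_j\omega_j$ and $r=\ell^5$. On the disc $|\zeta-T|\le r$, the exponent of $\omega_j$ differs from its value at $T$ by at most $\ell^2+\ell^4\Delta_j(T)$. Apply Jensen's inequality with the probabilities $\omega_j(T)/D(T)$, and use $D(T)\ge\exp(-\ell^{-3})$:
\[
\sum_j\frac{\omega_j(T)}{D(T)}e^{\ell^4\Delta_j(T)}
\le\Big(\frac{\sum_je^{Q_j(T)}}{D(T)}\Big)^{\ell^4}
\le\Big((N+L)e^{2\ell^{-3}}\Big)^{\ell^4}\le e^{3\ell}.
\]
Since $|e^\xi-1|\le e^{|\xi|}-1$, it follows that on this disc
\begin{align}\label{eq:stable}
\sum_j|\omega_j(\zeta)-\omega_j(T)|\le(e^{4\ell}-1)D(T)\le D(T)/2 .
\end{align}
In particular, $|D(\zeta)|\ge D(T)/2$ and $\sum_j|\omega_j(\zeta)|\le3D(T)/2$.

\textbf{Step 2 - Bounded values.} By \eqref{eq:stable}, each head is holomorphic on the disc and bounded there by three times its largest expert, hence by $B\ell^{-2}$. So $F(\zeta)=f(z_\zeta)$ is bounded by $B\ell^{-3}$. Lemma~\ref{lem:kink}, with radius $r/2$, gives the first claim.

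\textbf{Step 3 - Arbitrary values.} Let $H=1$. Write $F=F_0+P/D$, where $F_0$ collects the pre-trained terms of the numerator and $P$ collects the prefix terms. By \eqref{eq:stable}, $|F_0|\le\ell^{-2}$ on the disc. The function $P$ has the form required in Lemma~\ref{lem:expsum}.

If the root mean square of $F(t)-g(z_t)$ on $[T-r,T+r]$ exceeds $1$, we are done. Otherwise, since $|g(z_t)|\le2\ell^{-2}$, the root mean square of $P=(F-F_0)D$ on that interval is at most $C\ell^{-2}D(T)$. After rescaling, Lemma~\ref{lem:expsum} gives $|P(\zeta)|\le C^L\ell^{-2}D(T)$ for $|\zeta-T|\le cr$. Therefore $|F|\le C^L\ell^{-2}$ on this smaller disc, and Lemma~\ref{lem:kink} gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (d)}

Take $H=1$ for part (a). Put $\Lambda_1=H\Lambda$ and $\ell=\Lambda_1^{-12}$. The cells of $f$ number fewer than $R_\delta(g)$, so Lemma~\ref{lem:good} applies with $\Lambda_1$. We have $L<R_\delta(g)\le2^m$ and $|g(x)|\le m\kappa^2(1+\|x\|)$, so Lemma~\ref{lem:error} applies too. For $t\le3\Lambda_1^{-2}$, the factor in Lemma~\ref{lem:density} is at most $2$. The three lemmas give
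\begin{align}\label{eq:combine}
2\nrm{f-g}^2\ge\EE\int_0^{3\Lambda_1^{-2}}(f-g)^2(Z_t)\,dt\ge\ell\cdot\ell^C(\log B)^{-3}.
\end{align}
When $H=1$, the same bound holds with $L$ in place of $\log B$. This proves both parts. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:deep}}\label{app:deep}

Let $M=L+1$, or $M=L$ if $N=0$, and suppose that $M<R^*(g)$. Then there is $\delta>0$ such that every top-1 MoE with at most $M$ experts equals $g$ on mass less than $1-\delta$. Let $g_1,\dots,g_p$ be the distinct affine pieces of $g$, and label each point by its active piece. For the cells of any head $f$, inequality \eqref{eq:collision} shows that $Z$ and $Z'$ have different labels with probability greater than $\delta$.

List the distinct hyperplanes of the form $\{g_a=g_b\}$ as $\{a_i=0\}$, $i\in[m]$, with unit normals $u_i$. They satisfy Lemma~\ref{lem:slab} for some $\kappa$ depending on $g$. Choose $\rho$ large and $\eta$ small so that, except with probability $\delta/4$, both endpoints have norm at most $\rho$ and satisfy $\min_i|a_i|\ge\eta$. Every crossing then has slope $|u_i^\top(Z'-Z)|\ge\eta$ and occurs at a time at least $\eta/(2\rho)$ from $0$ and $1$.

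Now repeat the grid argument of Lemma~\ref{lem:good} on all of $(0,1)$, with the factor $2^d$ from Lemma~\ref{lem:density}. For such endpoints, two hyperplanes are crossed within time $\ell$ of each other with probability at most $C2^dm^2\kappa^2\rho^2\ell$. This is at most $\delta/4$ for small $\ell$.

So with probability at least $\delta/2$, the active piece changes from some $g_a$ to some $g_b$ at an isolated crossing. By continuity this is a crossing of $\{g_a=g_b\}$, and so $|\chi|\ge\eta\|\nabla g_a-\nabla g_b\|/2$. For small enough $\ell$, the segment is $\ell$-good and the assumptions of Lemma~\ref{lem:error} hold. None of these choices depends on the prefix parameters. As in \eqref{eq:combine}, now integrating over $(0,1)$, we get $2^d\nrm{f-g}^2\ge(\delta/2)\ell^CL^{-3}$ for every head $f$. \qed

\subsection{Proof of Theorem~\ref{thm:tau}}\label{app:tau}

Put $\ell=\Lambda^{-12}$ and $\Gamma=(1+|\alpha|)(1+|\tau|)(\log B)/\ell$. Form the cells from the affine parts of the scores, as before. Let $k_*$ be the key of a cell's winner, with $k_*=0$ for the constant score. Cut the cell along the hyperplanes on which $k_*^\top\bar x$ is an integer of absolute value at most $2\Theta\Lambda$. This leaves at most $5\Theta\Lambda(L+1)$ convex cells, so Lemma~\ref{lem:good} applies. The good segments in its proof have endpoints of norm at most $\Lambda$, so $k_*^\top\bar z_t$ has slope at most $1$ in absolute value on them.

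Write the weights as in Lemma~\ref{lem:error}, now with $Q_j=\alpha\sigma(\tau y_j)$ and $y_j(t)=k_j^\top\bar z_t$ for the prefix experts. By \eqref{eq:slope}, $|y_j'|\le1+\Delta_j(T)/\ell$. On $[0,1]$, every $|Q_j|$ is at most $\Gamma^3$.

Delete all experts with $\Delta_j(T)>\Gamma^4$. For real $|t-T|\le\ell/2$, their total softmax weight is at most $(N+L)\exp(2\Gamma^3-\Gamma^4/2)$. Since $\log(N+L)$ and $\log B$ are at most $\Gamma$, the deletion changes $f(z_t)$ by at most $e^{-\Gamma}$.

Both activations are holomorphic with bounded derivative on the strip $|\mathrm{Im}\,y|\le1$. On the disc $|\zeta-T|\le\Gamma^{-7}$, each remaining $\tau y_j$ moves by at most $2\Gamma^{-2}$, and each remaining exponent moves by at most $C\Gamma^{-2}$. So the weights of the reduced head change in total by at most half of its denominator, as in \eqref{eq:stable}. That head is therefore holomorphic and bounded by $B\ell^{-2}$ on the disc. By Lemma~\ref{lem:kink}, its root mean square error on $|t-T|\le\Gamma^{-7}/2$ is at least $\Gamma^{-C}\ge2e^{-\Gamma}$. At least half of this error remains for $f$, and the first inequality in \eqref{eq:combine} completes the proof. \qed

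\section{Proof of the Upper Bounds}\label{app:upper}

A head with values bounded by $B$ satisfies $|f(x)|\le B+K\|\bar x\|$. So almost everywhere limits of such heads are also limits in $L_2(\mu)$. For a $\kappa$-regular network, put $G=\sum_i|c_i||a_i|$. This function dominates $g$ and all its affine pieces, and $\|G\|_{L_6(\mu)}\le Cm\kappa^2$ by (F2).

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $n\ge2$, $\rho=C_0\log(mn)$ and $\Omega=\{x:\max_i|u_i^\top x|<\rho\}$. On $[1/e,e]$, the function $z\mapsto\relu(\rho\log z+\theta_i)$ has a derivative of total variation at most $C\rho$. Its $k$-th Chebyshev coefficient is therefore at most $C\rho/k^2$ in absolute value for $k\ge2$ \cite[Theorem~7.1]{tref}. So its degree-$n$ truncation $\sum_{k=0}^np_{ik}z^k$ has $L_2$ error at most $C\rho n^{-3/2}$, and $|p_{ik}|\le(\rho+\kappa)C^n$. Substitute $z=\exp(u_i^\top x/\rho)$, whose density on $[1/e,e]$ is at most $C\rho$. Then
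\[
P(x)=\sum_{i,k}c_ip_{ik}\exp(ku_i^\top x/\rho)
\quad\text{satisfies}\quad
\nrm{(P-g)\mathbf 1_\Omega}\le Cm\kappa(\rho/n)^{3/2}.
\]

Put $\beta=4n+\log m$, and use the following prompts:
\begin{itemize}
\item one with score $\lambda$ and value $0$;
\item for each $(i,k)$, one with score $\lambda-\beta+ku_i^\top x/\rho$ and value $e^\beta c_ip_{ik}$;
\item for each $i$, two with scores $\lambda+\lambda(\pm u_i^\top x-\rho)$ and value $0$.
\end{itemize}
Let $\lambda\to\infty$. Almost everywhere outside $\Omega$, the head tends to $0$. On $\Omega$, it tends to $P/(1+\xi)$ with $0\le\xi\le m(n+1)e^{n-\beta}\le n^{-2}$. By (F2), $\mu(\Omega^c)\le n^{-8}$. The limiting error is thus at most
\[
Cm\kappa(\rho/n)^{3/2}+n^{-2}\nrm{G}+n^{-2}\|G\|_{L_4(\mu)}\le Cm\kappa^2\big(\log(mn)/n\big)^{3/2}.
\]

The number of prompts and the logarithm of the largest value are both at most $C_1m\kappa n$, for an absolute constant $C_1\ge3$. Take $n=\lfloor s/(C_1m\kappa)\rfloor$. If $n\ge2$, the claim follows. Otherwise $s\le2C_1m\kappa$, and the first prompt alone gives limiting error $\nrm{g}\le Cm\kappa^2$, which suffices. \qed

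\subsection{Proof of Theorem~\ref{thm:main}(c) and the Upper Bounds in Theorem~\ref{thm:deep}}\label{app:table}

Take a top-1 MoE with distinct scores $S_a$ and experts $g_a$, and let $B$ be finite. For each $a$, use two prompts with scores $\lambda^2+\lambda S_a\pm g_a/B$ and values $\pm B$. As $\lambda\to\infty$, the head tends to $B\tanh(g_a/B)$ wherever $S_a$ is the unique largest score. Moreover,
\begin{align}\label{eq:tanh}
|B\tanh(g_a/B)-g_a|\le|g_a|^3/(3B^2).
\end{align}

For Theorem~\ref{thm:main}(c), choose $R_\delta(g)$ regions of total mass at least $1-\delta$. Give the region with sign pattern $\nu\in\{\pm1\}^m$ the score $S_\nu=\sum_i\nu_ia_i$ and its own affine piece of $g$. This score is the unique largest one on that region. Outside the chosen regions, the top-1 MoE differs from $g$ by at most $2G$, which contributes at most $2\|G\|_{L_4(\mu)}\delta^{1/4}$ to the error. Adding \eqref{eq:tanh} gives the claim, and the case $B=\infty$ follows by letting $B$ grow.

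For a network of any depth, apply the same scores to the hyperplanes on which two pieces agree. This shows that $R^*(g)$ is finite. In the definition of $R^*(g)$, the experts can be taken to be pieces of $g$, since any other affine function equals $g$ only on a null set. They are then dominated by one function with finite moments. Letting $\lambda\to\infty$, then $B\to\infty$, then $\delta\to0$ gives $\Err_g(2R^*(g),\infty)=0$. For the classical MoE, use the scores $\lambda S_a$ and the experts $g_a$ directly. \qed

\subsection{Proof of Theorem~\ref{thm:norga}}\label{app:norga}

\textbf{Step 1 - One neuron.} In each listed case, $S(y)=e^{\alpha\sigma(y)}$ is bounded and has distinct nonnegative limits $S_\pm$ at $\pm\infty$. Also, $|S(y)-S_{\mathrm{sign}(y)}|\le C/(1+|y|)$. Put
\[
\Lambda=C_0dm\kappa K/\epsilon,\qquad\eta=\Lambda^{-4},\qquad\tau=\eta^{-5},\qquad\varphi(y)=e^{\psi(y)}=e^yS(\tau y),
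\]
and define
\[
r(a)=\frac{S_+\big[\varphi(2\eta a)-\varphi(\eta a)\big]+S_-\big[\varphi(-2\eta a)-\varphi(-\eta a)\big]}{\eta\,(S_+^2-S_-^2)}.
\]
For $|y|\le2$, we have $\varphi(y)=S_{\mathrm{sign}(y)}(1+y)+\mathcal O\big(y^2+(1+\tau|y|)^{-1}\big)$. The main terms contribute $a$ to $r(a)$ when $a>0$, and they cancel when $a<0$. Hence, for $\eta|a|\le1$,
\[
|r(a)-\relu(a)|\le C\eta a^2+\frac{C}{\eta(1+\tau\eta|a|)}.
\]
This applies to every $a_i(x)$ on the ball $\|x\|\le\Lambda$. By (F2), the right side then has $L_2(\mu)$ norm at most $C\eta\kappa^2+C\eta^{-1}(\tau\eta)^{-1/2}\le C\eta\kappa^2$.

\textbf{Step 2 - Normalization.} Write $\sum_ic_ir(a_i(x))=\sum_{j=1}^{4m}\gamma_j\varphi(k_j^\top\bar x)$, where $|\gamma_j|\le C\kappa/\eta$. Use these keys, with bias $\Lambda^4$ and values $\gamma_j/\eta$. Add one prompt with key $0$, value $0$ and weight $\exp(\Lambda^4)/\eta$. On the ball, the pre-trained scores are at most $\Lambda^3$, so
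\[
f=\frac{\sum_ic_ir(a_i)+\xi_1}{1+\xi_2},\qquad|\xi_1|\le\eta,\quad0\le\xi_2\le Cm\eta .
\]
The error on the ball is therefore at most $Cm^2\kappa^3\eta\le\epsilon/2$. The complement of the ball has mass at most $Ce^{-c\sqrt\Lambda}$, while $f$ and $g$ have $L_4(\mu)$ norms at most $\Lambda^C$. So the complement contributes at most $1/\Lambda\le\epsilon/2$. All parameters are at most $\Lambda^{20}$. \qed

\subsection{Proof of Corollary~\ref{cor:data}}\label{app:data}

Part (b) is Theorem~\ref{thm:main}(a) with $L=B=n$, $\delta=1/2$ and $R_{1/2}(g_d)=2^{d-1}$.

For part (a), take $\Lambda$ and $\tau$ from Appendix~\ref{app:norga} at accuracy $\epsilon/4$. Let $\mathcal F$ be the compact class of NoRGa heads with this $\tau$, with $4d+1$ prompts, and with parameters bounded by $\Lambda^{20}$. We use the standard oracle inequality for least squares with unit Gaussian noise \cite[Lemma~4]{sh}. If the regression function and all members of $\mathcal F$ are bounded by $M\ge1$, and $\mathcal F$ has a $1/n$-cover of size $\mathcal N$ in the supremum norm, then
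\[
\EE\nrm{\widehat f-g_d}^2\le4\inf_{f\in\mathcal F}\nrm{f-g_d}^2+CM^2(1+\log\mathcal N)/n .
\]
On the cube we may take $M=\Lambda^C$. Since $\sigma$ and the softmax are Lipschitz, the map from the $\mathcal O(d^2)$ parameters to $f$ is $\Lambda^C$-Lipschitz in the supremum norm. Thus $\log\mathcal N\le Cd^2\log(\Lambda n)$. By Theorem~\ref{thm:norga}, the first term is at most $\epsilon^2/4$. For $n\ge(dK/\epsilon)^C$, the second term is at most $\epsilon^2/2$, and the estimator is moderate. \qed

\end{document}
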